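# One Bit per Word: How Far t-Plausible Generalization Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $t$-plausibility model protects a text by replacing its $m$ sensitive words with hypernyms, so that at least $t$ texts fit the result. Earlier work asks which hypernyms to choose. We ask how much could be gained by releasing something else. For ontologies made of trees, we extend the $t$-plausibility objective to arbitrary releases, charging a release for the size of the least common generalization of the two most distant texts that fit it. A generalization charged $T$ fits exactly $T$ texts. We prove that an arbitrary release fits at most $\gamma_m T$, and that the best constant is $\gamma_m=(1+o(1))\,2^m/\sqrt{6\pi m}$.

For independent words with any frequencies, randomized generalization comes within $m$ bits of the conditional entropy of every sanitizer, at no greater expected logarithmic charge $L$. We construct ontologies on which it falls short by $m-O(\log m)$ bits. For independent words we also give a sanitizer that closes the gap to $O(\log(L+2))$ bits, at charge at most $L+1$, by sometimes naming a nearby but incorrect concept.

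**Keywords.** Privacy, Text Sanitization, Generalization, Diametric Problems

## 1 Introduction

A sanitized document should leave many candidates for the original, and these candidates should mean nearly the same thing. Anandan et al. [1] express both goals with one number: how many base texts can be generalized to the released text. Privacy requires this number to be at least $t$, and utility asks that it be as small as possible. They call the resulting optimization problem t-PAT.

The two goals share one number only because the release is a generalization. Consider Figure 1(a), and suppose that each of the four sensitive words has exactly one sibling in the ontology. Figure 1(b) fits four texts. Figure 1(c) fits five, yet any two of these differ in at most two words. Every pair of them therefore has a common generalization as specific as Figure 1(b). A generalization that fits five texts would have to fit eight.

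> (a) A **nurse** from **Lyon** takes **codeine** for **sciatica**.
>
> (b) A **nurse** from **Lyon** takes an **opioid** for **back pain**.
>
> (c) A **nurse** from **Lyon** takes **tramadol** for **sciatica**. *(At most one word has been exchanged for its sibling.)*

Figure 1: A base text, a generalization, and a release of another kind

The effect grows quickly. The values $m=50$ and $t=4096$ occur in the experiments of [1]. With 50 such words, allowing six exchanges gives 18,260,636 candidates, every two of which have a common generalization fitting at most 4096 texts.

This paper has two objectives: (1) to determine how much any sanitizer can gain over generalization, and (2) to find a sanitizer that obtains the gain.

### 1.1 Problem Overview

As in [1], a text is a list of $m$ sensitive words, each a leaf of a hypernym tree. We allow any randomized sanitizer, with no limit on its running time. The *spread* of a release is the largest number of texts covered by the least common generalization of two of its candidates. For a generalization, this is exactly the t-PAT objective. We write $L$ for the expected logarithm of the spread, and $Q$ for the entropy of the base text given the release. Our results are the following.

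- For independent words, a convex program gives the best $Q$ at each $L$, up to $\log(e(L+2))$ bits in $Q$ and one bit in $L$. Randomized generalization is within $m$ bits of the best $Q$ (Theorem 1).
- For arbitrarily correlated words, randomized generalization is within $m\log(1+1/\varepsilon)$ bits if $L$ may grow by a factor $1+\varepsilon$ (Theorem 2).
- Every $t$-plausible release has spread at least $t/\gamma_m$. The best constants are $\gamma_1=\gamma_2=1$, $\gamma_3=4/3$ and $\gamma_m\sim 2^m/\sqrt{6\pi m}$ (Theorem 3).
- On suitable ontologies with uniform words, a sanitizer gains almost $\log\gamma_m$ bits over every generalizing sanitizer of no greater loss (Theorem 4). One bit per word is therefore the right constant.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the first two results, Section 5 proves the last two, and Section 6 discusses their scope.

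## 2 Related Work

The $t$-plausibility model was introduced in [2] and extended in [1]. These papers prove t-PAT NP-hard and give heuristics for a uniform variant. Later methods choose generalizations by information content [3] or by simulated inference attacks [4]. Another line of work substitutes random nearby words to obtain metric differential privacy [5]. We know of no earlier bound on what is lost, in the $t$-plausibility model, by insisting on generalization.

Conditional entropy and rate–distortion theory are established tools in privacy [6]. There the distortion is a given function of the input and the output. Spread is instead a property of the set of all candidates, and we have to show that it reduces to such a function. Comparing words through their least common hypernym goes back at least to Resnik [7].

Finding the largest set of a given spread is a diametric problem. Kleitman [8] solved it for binary Hamming space, which is the setting of Figure 1. Ahlswede and Khachatrian [9] solved it for every alphabet size. In our terms, these theorems treat identical trees of height one. Bollobás and Leader [10] treat grids. Frankl, Shinohara and Tokushige [11] study integer vectors with $\sum_i\max(k_i,k_i')$ bounded, using polytopes defined by partial sums. Section 5 leads to the corresponding problem for the product $\prod_i\max(k_i,k_i')$.

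Our proofs borrow several techniques. Compression is standard in diametric problems. Coupling one coordinate at a time is Marton's method [12], and adding exponential noise follows Verdú's analysis of the exponential channel [13]. The use of log-concavity in Section 5.2 is in the spirit of Maurey [14].

In short, the diametric theorems above concern particular homogeneous spaces. Our bounds hold for trees of every height and shape, and our constant is asymptotically exact over that class.

## 3 t-Plausibility for Arbitrary Releases

Section 3.1 fixes the notation. Section 3.2 extends the measures of [1] beyond generalization.

### 3.1 Basic Notations and Terminologies

Logarithms are to base 2. An ontology $o=(o_1,\dots,o_m)$ consists of finite rooted trees. We contract nodes with a single child, which changes no volume. A node counts as its own ancestor.

- A *text* $d=(d_1,\dots,d_m)$ consists of one leaf from each tree.
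- The *volume* $\mathrm{vol}(u)$ is the number of leaves under the node $u$, and $\lambda(u)=\log\mathrm{vol}(u)$.
- A *generalized text* $\bar d$ consists of one node from each tree. The set $D(\bar d)$ of texts under it has size $\prod_i\mathrm{vol}(\bar d_i)$.
- The least common ancestor of $u$ and $v$ is $u\vee v$. For texts, $d\vee d'$ is taken word by word.
- The distance between two nodes is $\rho(u,v)=2\lambda(u\vee v)-\lambda(u)-\lambda(v)$. This is the length of the path between them when each edge is as long as the change in $\lambda$ along it.

Leaves have $\lambda=0$, so any two texts satisfy

$$\sum_{i=1}^m\rho(d_i,d_i')=2\log|D(d\vee d')|. \tag{1}$$

We use two standard facts [15]. A nonnegative real variable with mean $a$ has differential entropy at most $\log(ea)$, with equality for the exponential distribution. A nonnegative integer variable with mean $a$ has entropy at most $\log(e(a+1))$. Differential entropy is denoted by $h$.

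### 3.2 Spread, Loss and Equivocation

**Definition 1 (Sanitizer).** A sanitizer is a randomized map from texts to a finite set of releases. Each release $y$ comes with a set $D(y)$ of candidates, which contains every text that can produce $y$. The release is *$t$-plausible* if $|D(y)|\ge t$. A sanitizer is *generalizing* if each release is a generalized text $\bar d$ with candidate set $D(\bar d)$.

Any rewriting method fits this definition, since $D(y)$ may be taken to be the set of texts that can produce $y$.

**Definition 2 (Spread).** The spread of a nonempty set $F$ of texts is

$$s(F)=\max_{d,d'\in F}|D(d\vee d')|.$$

The spread of a release $y$ is $s(D(y))$.

A reader who takes any candidate for the original is thus wrong only within a generalization of size at most the spread. Every node is the least common ancestor of two leaves, possibly equal. Hence $s(D(\bar d))=|D(\bar d)|$, the quantity minimized in t-PAT.

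**Definition 3 (Loss and equivocation).** Let $X=(X_1,\dots,X_m)$ be a random text and $Y$ its release. The *loss* is $L=\mathbb E\log s(D(Y))$. The *equivocation* is $Q=H(X\mid Y)$.

Equivocation measures the uncertainty of an adversary who knows both the sanitizer and the distribution of $X$. Always $Q\le\mathbb E\log|D(Y)|$. In particular,

$$Q\le L\quad\text{for every generalizing sanitizer.} \tag{2}$$

## 4 The Limit of Text Sanitization

We first reduce the search over all sanitizers to a problem about single words. We then derive a bound for a given ontology, and finally treat correlated words.

### 4.1 Noisy Generalization

Let $U_i$ be a random node of $o_i$, not necessarily an ancestor of $X_i$. Define

$$\Phi(L)=\max\Big\{\sum_iH(X_i\mid U_i)\;:\;\sum_i\mathbb E\,\rho(X_i,U_i)\le L\Big\},$$

where the maximum is over the conditional distributions of each $U_i$ given $X_i$. The objective is concave and the constraint is linear. This is an ordinary rate–distortion problem, with one variable for each pair of a leaf and a node in the same tree. Algorithm 1 turns its solution into a sanitizer.

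**Algorithm 1** Noisy_Generalize$(d,L)$

**Require:** a text $d$, and conditional distributions attaining $\Phi(L)$

1. For each $i$, independently draw $u_i$ from the distribution of $U_i$ given $X_i=d_i$.
2. $K\leftarrow\lceil\sum_i\rho(d_i,u_i)\rceil$.
3. Return $(u_1,\dots,u_m,K)$, with candidate set $\{d':\sum_i\rho(d_i',u_i)\le K\}$.

**Theorem 1.** Let $X_1,\dots,X_m$ be independent, with arbitrary distributions, and let $L\ge0$.

(a) Every sanitizer with loss at most $L$ has equivocation at most $\Phi(L)$.

(b) Noisy_Generalize has loss at most $L+1$ and equivocation at least $\Phi(L)-\log(e(L+2))$.

(c) Some generalizing sanitizer, which treats the words independently, has loss at most $L$ and equivocation at least $\Phi(L)-m$.

The proof rests on two lemmas. For a distribution $\mu$ on the leaves of a tree, let $r(\mu)=\min_u\mathbb E_{x\sim\mu}\,\rho(x,u)$, the minimum being over all nodes.

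**Lemma 1.** Any two distributions $\mu,\mu'$ on the leaves of a tree have a coupling $(x,x')$ with $\mathbb E\,\rho(x,x')\ge r(\mu)+r(\mu')$.

*Proof.* The measure $\mu+\mu'$ has total mass 2. Let $c$ be a lowest node whose subtree has mass greater than 1. Then each component $B$ left by deleting $c$ has $\mu(B)+\mu'(B)\le1$.

Call two leaves *separated* if no component contains both. By max-flow min-cut, a coupling supported on separated pairs exists if each nonempty set $A$ of leaves has $\mu(A)\le\mu'(\Gamma(A))$. Here $\Gamma(A)$ is the set of leaves separated from some member of $A$. If $A$ lies in one component $B$, then $\mu'(\Gamma(A))=1-\mu'(B)\ge\mu(B)\ge\mu(A)$. Otherwise $\Gamma(A)$ contains every leaf. So the coupling exists.

The path between separated leaves passes through $c$. Therefore $\mathbb E\,\rho(x,x')=\mathbb E\,\rho(x,c)+\mathbb E\,\rho(x',c)\ge r(\mu)+r(\mu')$. □

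**Lemma 2.** For any distribution of $X$ and any sanitizer with loss $L$ and equivocation $Q$, there are random nodes $U_1,\dots,U_m$ with

$$Q\le\sum_iH(X_i\mid U_i),\qquad\sum_i\mathbb E\,\rho(X_i,U_i)\le L.$$

*Proof.* Let $\mu_{y,z}$ be the distribution of $X_i$ given $Y=y$ and $X_{<i}=z$. Let $U_i$ be a node attaining $r(\mu_{Y,X_{<i}})$, with ties broken by a fixed rule. Since $U_i$ is a function of $(Y,X_{<i})$,

$$Q=\sum_iH(X_i\mid Y,X_{<i})\le\sum_iH(X_i\mid U_i).$$

Now fix $y$ of positive probability, and build two texts $x,x'$ one word at a time. Given their prefixes $z,z'$, draw $(x_i,x_i')$ from the coupling of $\mu_{y,z}$ and $\mu_{y,z'}$ in Lemma 1. Each text has the distribution of $X$ given $Y=y$, so both lie in $D(y)$. By (1),

$$\begin{aligned}2\log s(D(y))&\ge\sum_i\mathbb E\,\rho(x_i,x_i')\\&\ge\sum_i\mathbb E\big[r(\mu_{y,x_{<i}})+r(\mu_{y,x'_{<i}})\big]\\&=2\sum_i\mathbb E[\rho(X_i,U_i)\mid Y=y].\end{aligned}$$

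Averaging over $y$ gives the second inequality. □

*Proof of Theorem 1.* Part (a) follows from Lemma 2. For the other parts, let the pairs $(X_i,U_i)$ be independent and attain $\Phi(L)$.

(b) By the triangle inequality, two candidates satisfy $\sum_i\rho(d_i,d_i')\le2K$. By (1) the spread is at most $2^K$, so the loss is at most $\mathbb EK\le L+1$. The equivocation is

$$H(X\mid U,K)\ge H(X\mid U)-H(K)\ge\Phi(L)-\log(e(L+2)).$$

(c) Put $G_i=\lambda(X_i\vee U_i)-\lambda(U_i)\ge0$ and $g_i=\mathbb EG_i$. Then $\rho(X_i,U_i)=\lambda(U_i)+2G_i$.

Let $\xi_i$ be an independent exponential variable with mean $g_i$ (zero if $g_i=0$), and let $\Lambda_i=G_i+\xi_i$. Release only $V_i$, the highest ancestor of $U_i$ with $\lambda(V_i)\le\lambda(U_i)+\Lambda_i$. As $\Lambda_i\ge G_i$, the node $V_i$ is an ancestor of $X_i\vee U_i$, and hence of $X_i$. Also

$$\mathbb E\lambda(V_i)\le\mathbb E\lambda(U_i)+2g_i=\mathbb E\,\rho(X_i,U_i),$$

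so the loss is at most $L$.

If $g_i>0$, then

$$I(X_i;\Lambda_i\mid U_i)\le h(\Lambda_i)-h(\xi_i)\le\log(2eg_i)-\log(eg_i)=1.$$

If $g_i=0$, this information is zero. Since $V_i$ is a function of $(U_i,\Lambda_i)$, we get $H(X_i\mid V_i)\ge H(X_i\mid U_i)-1$. Summing over the independent words completes the proof. □

### 4.2 A Bound for a Given Ontology

For a node $u$, let $\kappa(u)=\sum_x2^{-\rho(x,u)}$, summed over the leaves of its tree. Let $\kappa(o_i)$ be the maximum of $\kappa(u)$ in $o_i$.

**Corollary 1.** For any distribution of $X$, every sanitizer has $Q\le L+\sum_i\log\kappa(o_i)$. The number $\kappa(o_i)$ can be computed with linearly many arithmetic operations. If each child in $o_i$ has at most a fraction $\theta$ of its parent's volume, then $\kappa(o_i)\le1+\theta$.

*Proof.* Jensen's inequality gives $H(X_i\mid U_i=u)-\mathbb E[\rho(X_i,u)\mid U_i=u]\le\log\kappa(u)$. The first claim now follows from Lemma 2.

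The root has $\kappa=1$. Let $u$ have parent $u'$, and put $a=\mathrm{vol}(u)/\mathrm{vol}(u')$. The leaves under $u$ contribute 1 to $\kappa(u)$, the other leaves under $u'$ contribute $a(1-a)$, and the rest contribute $a(\kappa(u')-1)$. Thus

$$\kappa(u)=1+a(\kappa(u')-a),$$

which can be evaluated from the root down. If $\kappa(u')\le1+\theta$ and $a\le\theta$, then $\kappa(u)\le1+\theta-(\theta-a)(1-a)\le1+\theta$. □

**Example 1.** Let every $o_i$ be the complete $q$-ary tree of height $\ell$, with independent uniform words. The maximum of $\kappa$ is $1+(1-q^{-\ell})/q$, attained at the leaves. Choose the leaf $u$ as $U_i$ with probability $2^{-\rho(X_i,u)}/\kappa$. By symmetry, Jensen's inequality above is then an equality. By Theorem 1(b), for a fixed tree the largest value of $Q-L$ is $m\log\kappa-O(\log m)$.

The analysis in [1] models volumes as growing by a factor $2^\sigma$ per level, and suggests $\sigma=3$. On such trees $Q-L$ never exceeds $\log(9/8)<0.17$ bits per word. On tall binary trees, with long texts, it approaches $0.585$ bits per word. □

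### 4.3 Correlated Words

Without independence, a similar comparison holds if the loss may grow slightly.

**Theorem 2.** Let $X$ have any distribution, and let $\varepsilon>0$. For every sanitizer with loss $L$ and equivocation $Q$, some generalizing sanitizer has loss at most $(1+\varepsilon)L$ and equivocation at least $Q-m\log(1+1/\varepsilon)$.

*Proof.* Texts of probability zero may be released unchanged. Otherwise, run the given sanitizer to obtain $Y$, and draw a fresh text $X'$ from the distribution of $X$ given $Y$. Put $G_i=\lambda(X_i\vee X_i')$ and $g_i=\mathbb EG_i$. Both texts lie in $D(Y)$, so $\sum_ig_i\le L$.

Let $\Lambda_i=G_i+\xi_i$, where the $\xi_i$ are independent exponential variables with means $\varepsilon g_i$. Release the highest ancestor $V_i$ of $X_i'$ with $\lambda(V_i)\le\Lambda_i$. It is an ancestor of $X_i$, and the loss is at most $(1+\varepsilon)L$. Finally,

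$$\begin{aligned}H(X\mid V)&\ge H(X\mid Y,X')-I(X;\Lambda\mid Y,X')\\&\ge Q-\sum_{i:\,g_i>0}\big(h(\Lambda_i)-h(\xi_i)\big).\end{aligned}$$

Each term of the sum is at most $\log((1+\varepsilon)/\varepsilon)$. □

## 5 The Gain Revisited: The Sharp Constant

We now return to counting candidates, as in the original definition of $t$-plausibility.

**Definition 4 (Gain).** Let $\gamma_m$ be the supremum of $|F|/s(F)$ over all ontologies with $m$ trees and all nonempty sets $F$ of texts.

Thus every $t$-plausible release has spread at least $t/\gamma_m$, and no smaller constant works for all ontologies and all $t$.

**Theorem 3.** For every $m$, $\gamma_m\le\binom{m-1}{\lfloor m/2\rfloor}$. Moreover $\gamma_1=\gamma_2=1$, $\gamma_3=4/3$, and as $m\to\infty$,

$$\gamma_m=(1+o(1))\,\frac{2^m}{\sqrt{6\pi m}}.$$

Section 5.1 converts the problem to one about polyhedra, and Section 5.2 solves it. We need the following theorem of Prékopa [16]. If a measure $\nu$ on $\mathbb R^k$ has a log-concave density, $0<\theta<1$, and Borel sets satisfy $C\supseteq\theta A+(1-\theta)B$, then $\nu(C)\ge\nu(A)^\theta\nu(B)^{1-\theta}$.

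### 5.1 From Trees to Polyhedra

For $u\in\mathbb R^m$, let $S_k(u)$ be the sum of its $k$ largest coordinates, and let $u(I)=\sum_{i\in I}u_i$. Call $b=(b_0,\dots,b_m)$ *balanced* if $b_k+b_{m-k}\le0$ for all $k$. Define

$$A_b=\{u:S_k(u)\le b_k\text{ for all }k\},\qquad\nu(A)=\int_Ae^{u_1+\dots+u_m}\,du.$$

The *comb* on $[N]=\{1,\dots,N\}$ is the tree whose internal nodes cover the sets $[2],[3],\dots,[N]$. In a comb, $\mathrm{vol}(k\vee k')\le\max(k,k')$.

**Lemma 3.** We have $\gamma_m=\sup\nu(A_b)$ over balanced $b$. Moreover, for each $\gamma<\gamma_m$ there are $N$, $T$ and a nonempty $E\subseteq[N]^m$ with $|E|\ge\gamma T$ and

$$\prod_i\max(k_i,k_i')\le T\quad\text{for all }k,k'\in E. \tag{3}$$

*Proof.* We first bound $|F|/T$ for a set $F$ of spread $T$.

*Compression.* Let $P,P'$ be nonempty sets of leaves of one tree. For fixed $x'\in P'$, the nodes $x\vee x'$ with $x\in P$ lie on one path, and the highest of them covers $P$. The same holds with $P$ and $P'$ exchanged. Therefore

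$$\max_{x\in P,\,x'\in P'}\mathrm{vol}(x\vee x')\ge\max(|P|,|P'|). \tag{4}$$

Fix a coordinate $i$. For each setting of the other coordinates, replace the set $P$ of values that $F$ takes in coordinate $i$ by $\{1,\dots,|P|\}$. In the product defining the spread, replace the $i$th factor by $\max(k,k')$. The size of $F$ is unchanged, and by (4) the largest product does not increase. Doing this for each coordinate gives a set $E$ of positive integer vectors with $|E|=|F|$ that satisfies (3).

*Passing to real vectors.* Replace each $k\in E$ by the cube $\prod_i(k_i-1,k_i]$. Scale the union by $T^{-1/m}$ and take natural logarithms of the coordinates. The resulting set $A$ has $\nu(A)=|F|/T$, and $\sum_i\max(u_i,v_i)\le0$ for all $u,v\in A$. Hence the finite numbers $b(I)=\sup_{u\in A}u(I)$ satisfy $b(I)+b(I^c)\le0$.

*Symmetrization.* The polyhedron $\{u:u(I)\le b(I)\text{ for all }I\}$ contains $A$. Its $m!$ images under permutations of the coordinates have equal $\nu$-measure. Their Minkowski average lies in $A_b$, where $b_k$ is the average of $b(I)$ over $|I|=k$. This $b$ is balanced. The density of $\nu$ is log-concave, so repeated use of Prékopa's theorem gives $\nu(A_b)\ge|F|/T$.

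Conversely, let $b$ be balanced and $u,v\in A_b$. With $I=\{i:u_i\ge v_i\}$,

$$\sum_i\max(u_i,v_i)=u(I)+v(I^c)\le b_{|I|}+b_{m-|I|}\le0.$$

The coordinatewise exponential of $A_b$ is a bounded set of volume $\nu(A_b)$ whose boundary has measure zero. Let $E$ consist of the positive integer vectors $k$ for which $k/M$ lies in this set. Then (3) holds with $T=M^m$, and $|E|/T\to\nu(A_b)$ as $M\to\infty$. On $m$ sufficiently large combs, $E$ is a set of texts with spread at most $T$. □

### 5.2 Measuring the Polyhedra

Let $n=\lfloor m/2\rfloor$. Every balanced $A_b$ lies in

$$\Omega=\{u:\Delta(u)\ge0\},\qquad\text{where }\Delta=-(S_n+S_{m-n}).$$

Ties between coordinates have measure zero, and we ignore them. Let $p$ be the $(n+1)$st largest coordinate of $u$. Write the larger coordinates as $p+\alpha_1,\dots,p+\alpha_n$ and the smaller ones as $p-\beta_1,\dots,p-\beta_{m-n-1}$, both in order of index.

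**Lemma 4.** We have $\nu(\Omega)=\binom{m-1}{n}$. Under the probability measure obtained by normalizing $\nu$ on $\Omega$, the variables $\Delta$, $\alpha_j$ and $\beta_j$ are independent exponentials with mean 1.

*Proof.* For either parity of $m$,

$$\Delta=-mp-2\sum_j\alpha_j,\qquad\sum_iu_i=-\Delta-\sum_j\alpha_j-\sum_j\beta_j. \tag{5}$$

There are $m\binom{m-1}{n}$ choices for the position of $p$ and the positions of the larger coordinates. For each choice, $(\Delta,\alpha,\beta)$ ranges over the positive orthant and $du=\frac1m\,d\Delta\,d\alpha\,d\beta$. By (5), the density is a product of exponential densities. □

For the rest of this subsection, probabilities refer to this measure. Put

$$Z=\frac{n-\sum_j\alpha_j}{\sqrt n},\qquad y_k=\frac{k-m/2}{\sqrt m}.$$

Let $\omega$ be the joint distribution of a standard normal variable and an independent exponential variable with mean 1. The density of the standardized gamma variable $Z$ converges pointwise to the normal density. By Scheffé's lemma, the distribution of $(Z,\Delta)$ converges to $\omega$ in total variation.

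**Lemma 5.** For each fixed $C$, as $m\to\infty$,

$$\max_{k:\,|y_k|\le C}\Big|S_k+k-\frac m2-\Big(-\frac\Delta2+\sqrt2\,y_kZ-y_k^2\Big)\Big|\to0\quad\text{in probability.}$$

*Proof.* For $k\le n$, let $R_k$ be the sum of the $n-k$ smallest $\alpha_j$. For $k>n$, let it be the sum of the $k-n-1$ smallest $\beta_j$. Then $S_k=kp+\sum_j\alpha_j-R_k$, and (5) gives

$$S_k+k-\frac m2=-\frac\Delta2+y_k\sqrt m\,(p+1)-R_k.$$

Also $m(p+1)=m-2n-\Delta+2\sqrt n\,Z$. Since $\Delta$ and $Z$ are bounded in probability, $\sqrt m\,(p+1)-\sqrt2Z\to0$ in probability.

For fixed $x>0$, the number of $\alpha_j$ below $x/\sqrt m$ is binomial with mean $(x/2+o(1))\sqrt m$. Its variance is at most its mean. By Chebyshev's inequality, this number divided by $\sqrt m$ tends to $x/2$ in probability. By monotonicity, the convergence is uniform on bounded intervals of $x$.

It follows that, in probability, the $j$th smallest $\alpha$ is $2j/m+o(m^{-1/2})$ uniformly for $j\le C\sqrt m+1$. The same holds for the $\beta_j$. Now $R_k$ is the sum of the $|y_k|\sqrt m+O(1)$ smallest values of one kind. Hence $R_k-y_k^2\to0$ in probability, uniformly for $|y_k|\le C$. □

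*Proof of Theorem 3.* Lemmas 3 and 4 give $\gamma_m\le\binom{m-1}{n}$. Generalizations give $\gamma_m\ge1$, which settles $m=1,2$.

*Three words.* For given $a=e^{b_1}$, the largest balanced polyhedron has $b=(0,b_1,-b_1,0)$. Its constraint on $S_3$ follows from $S_3\le S_1+S_2$. In the coordinates $x_i=e^{u_i}$, it is given by $x_i\le a$ and $x_ix_j\le1/a$ for $i\ne j$.

If $a\le1$, its volume is at most 1. If $a>1$, at most one coordinate exceeds $c=a^{-1/2}$, and the volume is

$$c^3+3\int_c^a(c^2/x)^2\,dx=4c^3-3c^6.$$

The maximum is $4/3$, at $c^3=2/3$.

*Many words.* Since $\binom{m-1}{n}\sim2^m/\sqrt{2\pi m}$, it remains to show that $\sup_b\Pr(A_b)\to1/\sqrt3$. Fix $C\ge10$ and $0<\varepsilon\le1$. Let $\mathcal G$ be the event that $|Z|\le C$ and the maximum in Lemma 5 is at most $\varepsilon$. This event does not depend on $b$. Its complement has probability $\tau(C)+o(1)$, where $\tau(C)\to0$ as $C\to\infty$.

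For the upper bound, take $u,u'\in A_b\cap\mathcal G$, with values $(Z,\Delta)$ and $(Z',\Delta')$. Choose $k$ with $y_k$ within $1/\sqrt m$ of $(Z-Z')/(2\sqrt2)$. For large $m$ we have $|y_k|\le C$. As $y_{m-k}=-y_k$,

$$\begin{aligned}0\ge S_k(u)+S_{m-k}(u')&\ge-\frac{\Delta+\Delta'}2+\sqrt2\,y_k(Z-Z')-2y_k^2-2\varepsilon\\&\ge-\frac{\Delta+\Delta'}2+\Big(\frac{Z-Z'}2\Big)^2-3\varepsilon.\end{aligned}$$

Let $B\subseteq\mathbb R^2$ be the closure of the set of values of $(Z,\Delta)$ on $A_b\cap\mathcal G$. Let $B^-$ be its image under $(z,\delta)\mapsto(-z,\delta)$. The last inequality says that

$$\tfrac12B+\tfrac12B^-\subseteq\{(z,\delta):\delta\ge z^2-3\varepsilon\}.$$

The measure $\omega$ has a log-concave density, and $\omega(B^-)=\omega(B)$. Prékopa's theorem therefore gives

$$\omega(B)\le e^{3\varepsilon}\int e^{-z^2}\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\frac{e^{3\varepsilon}}{\sqrt3}.$$

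Thus $\Pr(A_b)\le e^{3\varepsilon}/\sqrt3+\tau(C)+o(1)$, uniformly in $b$.

For the lower bound, take the balanced sequence $b_k=m/2-k$. The function $f(k)=S_k+k-m/2$ is concave in $k$. On $\mathcal G$, and for $|y_k|\le C$, it is within $\varepsilon$ of the parabola

$$-\frac\Delta2+\frac{Z^2}2-\Big(y_k-\frac Z{\sqrt2}\Big)^2.$$

The vertex is at distance at least $C(1-1/\sqrt2)>2.9$ from both ends of $[-C,C]$. For large $m$, then, $f$ is larger near the vertex than at either end of this range. By concavity, its maximum over all $k$ lies in the range, and so is at most $-\Delta/2+Z^2/2+\varepsilon$.

Hence $A_b$ contains $\mathcal G\cap\{\Delta\ge Z^2+2\varepsilon\}$, and $\Pr(A_b)\ge e^{-2\varepsilon}/\sqrt3-\tau(C)-o(1)$. Let $m\to\infty$, and then $C\to\infty$ and $\varepsilon\to0$. □

### 5.3 A Sanitizer That Attains the Gain

Theorem 3 produces one large candidate set, which contains only special texts. We now build an ontology in which almost every text lies in many copies of that set.

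**Theorem 4.** Every sanitizer satisfies $Q\le L+\log\gamma_m$, for every distribution of $X$. Conversely, for each $m\ge2$ and $\varepsilon>0$, there are an ontology and a sanitizer such that, for uniformly distributed $X$,

$$Q\ge L+\log\gamma_m-\varepsilon.$$

*Proof.* The first claim follows from $Q\le\mathbb E\log|D(Y)|$ and Definition 4. For the second, Lemma 3 gives $N\ge2$ and $E\subseteq[N]^m$ satisfying (3), with $\log(|E|/T)\ge\log\gamma_m-\varepsilon/2$. Put $\theta=|E|/N^m$. Let $J$ be a large integer, and put $W=(m-1)J$ and $\ell=W+1$.

*The ontology.* Every word uses the same tree, a stack of combs. Its leaves are the strings of $\ell$ digits from $[N]$, with positions numbered $0,\dots,\ell-1$ from the bottom. An internal node is given by a position $a$, values for the digits above $a$, and a bound $k\in\{2,\dots,N\}$. It covers the strings that have those values and have digit at most $k$ in position $a$.

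If two strings agree above position $a$ and have digits $k,k'$ there, their least common ancestor has volume at most $\max(k,k')N^a$.

*The sanitizer.* For $j=1,\dots,J$, set $a_i(j)=j$ for $i<m$, and $a_m(j)=(m-1)(J-j)$. Then $\sum_ia_i(j)=W$. Say that trial $j$ *succeeds* if the vector formed by digit $a_i(j)$ of word $i$, for $i=1,\dots,m$, belongs to $E$. Different trials read different digits. The number $\Sigma$ of successes is therefore binomial with parameters $J$ and $\theta$.

If $\Sigma\ge1$, choose a successful $j$ uniformly. Release $j$ and, for each $i$, the digits of word $i$ above position $a_i(j)$. The candidates are the texts with these digits for which trial $j$ succeeds. If $\Sigma=0$, release a blank, with all texts as candidates.

*The loss.* By (3), each nonblank release has spread at most $TN^W$. As $J\to\infty$,

$$L\le\log(TN^W)+(1-\theta)^Jm\ell\log N=\log(TN^W)+o(1).$$

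*The equivocation.* There are at most $(J+1)N^{m\ell-m-W}$ releases, which bounds $H(Y)$. Also $H(Y\mid X)=\mathbb E\log\max(\Sigma,1)$. For each fixed $\eta>0$, Chebyshev's inequality gives $\Pr(\Sigma<(1-\eta)\theta J)=O(1/J)$. Hence $H(Y\mid X)\ge\log(\theta J)-o(1)$. Since $H(X)=m\ell\log N$,

$$\begin{aligned}Q&=H(X)-H(Y)+H(Y\mid X)\\&\ge(m+W)\log N+\log\theta-o(1)\\&=\log(|E|N^W)-o(1).\end{aligned}$$

Thus $Q-L\ge\log(|E|/T)-o(1)$, and a large $J$ completes the proof. □

On this ontology, by (2), every generalizing sanitizer with no greater loss has equivocation smaller by at least $\log\gamma_m-\varepsilon$. By Theorem 3,

$$\log\gamma_m=m-\tfrac12\log(6\pi m)+o(1).$$

The words are independent here, so the term $m$ in Theorem 1(c) is optimal up to $O(\log m)$.

## 6 Conclusion

For tree ontologies and independent words, with utility measured by spread, generalization gives up at most one bit of equivocation per word against any other method. That constant cannot be lowered. Algorithm 1 recovers all but a logarithmic part of the difference. Its cost to the reader is that individual released terms may be false, although the stated bound on their total error is true. Corollary 1 bounds, in one pass over the ontology, how far equivocation can exceed loss.

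Theorems 1 and 2 compare averages for randomized sanitizers. They do not say that the t-PAT optimum is close to the best release for each individual text. We also do not require the equal protection of words sought in uniform t-PAT, and we do not treat multiple senses or multiple hypernyms. Whether the factor $1+\varepsilon$ in Theorem 2 can be removed, while losing only $O(m)$ bits, remains open.
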